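\documentclass[11pt]{article}
\usepackage[a4paper,margin=28mm]{geometry}
\usepackage[round,authoryear]{natbib}
\usepackage{amsmath,amssymb,amsthm,enumitem,float}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newfloat{algorithm}{tbp}{loa}
\floatname{algorithm}{Algorithm}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\cE}{\mathcal E}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\nm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\wh}{\widehat}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Bootstrap Error Estimation for Sketched Ridge Regression\\ up to the Sharp Effective-Dimension Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
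\maketitle

\begin{abstract}
The coefficient error of a sketched ridge solution can be estimated by resampling the compressed rows. Narahara, Kawashima and Kanamori proved that the resulting bound has asymptotically exact coverage when the number of coefficients is fixed. We remove this restriction. We correct their linearized bootstrap by a vector shift and a scalar shift, both computed from the same sketch, and bound the coverage error in finite samples. For projections with independent entries, under moment and nondegeneracy conditions, coverage is asymptotically exact whenever the effective dimension $d_\lambda$ is of smaller order than the sketch size $m$. The number of coefficients, the spectrum of the design, the penalty and the number of replicates are unrestricted. As the number of replicates grows, the ratio of the bound to the true error quantile tends to one. The condition $d_\lambda=o(m)$ is sharp: when $d_\lambda$ is proportional to $m$, no function of the compressed data estimates this quantile consistently on all problems. A correction is also needed. The coverage of the uncorrected linearized bootstrap can tend to zero when $d_\lambda\gg m^{1/2}$, and that of the bootstrap with refitting can do so when $d_\lambda\gg m^{3/4}$.
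\end{abstract}

\section{Introduction}

A sketch-and-solve method replaces the $n$ rows of a regression problem by $m$ random linear combinations and solves the smaller problem. Its output differs from the full-data solution by a random amount. A user therefore needs an error bound that can be computed from the compressed rows, holds with a stated probability, and is no larger than necessary.

For ridge regression, the accuracy of a sketch is governed by the effective dimension $d_\lambda$, which can be far smaller than the number $d$ of coefficients. This paper asks whether the same is true of error estimation. We consider three questions.
\begin{enumerate}[label=\textbf{Q\arabic*.}]
\item Do the existing bootstrap bounds keep their coverage when $d_\lambda$ grows with $m$?
\item Can one sketch give a sharp bound with exact coverage under the sole dimension condition $d_\lambda=o(m)$?
\item Can any method work under a weaker dimension condition?
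\end{enumerate}
The data are deterministic, and no regression model is assumed.

The closest earlier result is that of \citet{nkk}, who extend the least-squares bootstrap of \citet{lopes} to ridge regression. Their Corollary~1 and Theorem~2 give uniform consistency of the bootstrap distribution and asymptotically exact coverage. These are limit theorems in which $d$ is fixed, the data moments converge, the regularized Gram matrix stays well conditioned, and the number of replicates diverges. The problem formulation and the empirical influence vectors used below are theirs. We also use a reduced penalty that removes the bias of a sketched inverse. It is due to \citet{dbpm}, and its data-driven form to \citet{rzp}. Our contributions are the following.

\begin{enumerate}
\item \textbf{Coverage without a restriction on the number of coefficients.}
A corrected bootstrap bound based on the $k$th of $B$ ordered replicates has coverage
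\[
\frac{k}{B+1}+O\Bigl\{\Bigl(\frac{d_\lambda}{m}+\frac1{\sqrt m}\Bigr)^{1/20}\Bigr\}.
\]
For a Gaussian sketch the constant is absolute, so the statement is uniform over all nonzero data, all penalties and all $B$. When $d_\lambda=o(m)$ and $B\to\infty$, the bound is asymptotically equal to the true error quantile; see Theorem~\ref{thm:cov}.

\item \textbf{Consistency of the bootstrap distribution.}
The whole error distribution is estimated consistently when $d_\lambda+\rho=o(m)$, where $\rho\le d$ is the effective rank of the error; see Theorem~\ref{thm:dist}. In particular, $d=o(m)$ suffices.

\item \textbf{Necessity of the dimension conditions.}
No estimator can relax $d_\lambda=o(m)$ for the quantile or $d_\lambda+\rho=o(m)$ for the distribution; see Theorem~\ref{thm:lower}.

\item \textbf{Failure without the correction.}
Both bootstrap bounds of \citet{nkk} can have coverage tending to zero within the range $d=o(m)$; see Proposition~\ref{prop:fail}.
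\end{enumerate}

\section{Related work}

\subsection{Bias and risk of sketched ridge regression}

Sketching acts like an increase of the ridge penalty \citep{lejeune}. \citet{dbpm} compensate by using the penalty $\lambda(1-d_\lambda/m)$, and \citet{rzp} estimate this value from the sketch. \citet{liu} reduce the bias by an iterated bootstrap and by combining several sketch sizes. Dimension-free approximations to the risk of ridge regression are given by \citet{cheng}. These works describe the bias or the size of the error. Coverage requires more, because the squared error may fluctuate on a scale much smaller than its mean, and its center must be estimated to within that scale. Our proofs use row deletion together with a moment bound for quadratic forms, a method from random matrix theory \citep{bai} that \citet{dlpm}, among others, apply to sketching.

\subsection{Bootstrap and inference in growing dimension}

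\citet{elkaroui} and \citet{clarte} show that standard resampling methods fail for regression in proportional dimension. For linear contrasts of a misspecified least-squares coefficient, \citet{chang} obtain bias-corrected inference when the dimension is of smaller order than the $2/3$ power of the sample size. \citet{lam} prove central limit theorems for linear contrasts of subsampled ridge estimators in a linear model. Inference for sketched least squares with fixed data is developed by \citet{ahfock} and \citet{wzd}. Gaussian approximations on Euclidean balls for sums of independent vectors are given by \citet{fang} and \citet{naumov}. In our setting the difficulty lies in the nonlinear part of the estimator, which is not negligible. The scalar correction is modeled on covariance penalties \citep{mallows} and their use in confidence balls \citep{beran}. The role of the level $k/(B+1)$ is classical \citep{hall}.

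\subsection{Scope of the theory}

The finite-sample results concern independent sketch rows whose quadratic forms concentrate, such as Gaussian and Rademacher rows. Row sampling is treated only in fixed dimension, in Remark~\ref{rem:fixed}. Sketches with dependent rows are not treated. The paper is theoretical and reports no experiments.

\section{Problem formulation and sketching methods}

We write $\nm\cdot$ for the Euclidean norm of a vector and the Frobenius norm of a matrix, and $\preceq$ for the Loewner order. Quantiles are left-continuous generalized inverses.

\subsection{Ridge objective and sketched estimator}

Let $X\in\R^{n\times d}$ and $y\in\R^n$ be nonzero, and let $\lambda>0$. The minimizer of $n^{-1}\nm{Xb-y}^2+\lambda\nm b^2$ is
\[
\beta:=AX^\top y/n,\qquad H:=X^\top X/n,\qquad A:=(H+\lambda I)^{-1}.
\]
The residual $r:=y-X\beta$ is nonzero. Put $\sigma^2:=\nm r^2/n$.

Let $s_1,\dots,s_m\in\R^n$ be i.i.d.\ with $\E s_is_i^\top=I$. The compressed data are $z_i:=X^\top s_i/\sqrt n$ and $u_i:=y^\top s_i/\sqrt n$, collected in $Z\in\R^{m\times d}$ and $u\in\R^m$. For a penalty $t>0$, define
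\begin{gather*}
\wh H:=Z^\top Z/m,\qquad R_t:=(\wh H+tI)^{-1},\qquad \wh\beta_t:=R_tZ^\top u/m,\\
e_t:=u-Z\wh\beta_t,\qquad P_t:=ZR_tZ^\top/m,\qquad \wh p_t:=1-\tr(P_t)/m.
\end{gather*}
The sketched estimator is $\wh\beta:=\wh\beta_\lambda$ and its error is $T:=\nm{\wh\beta-\beta}$. Let $F$ be the distribution function of $T$ and $q(1-\alpha)$ its $(1-\alpha)$-quantile.

\subsection{Effective dimension and effective rank}

With $\varepsilon_i:=u_i-z_i^\top\beta$, the centered influence vectors and their covariance are
\[
\psi_i:=A(z_i\varepsilon_i-\lambda\beta),\qquad \Omega:=\E\psi_i\psi_i^\top .
\]
Define
\[
d_\lambda:=\tr(HA),\qquad \Gamma:=\sigma^2AHA,\qquad \tau:=\tr\Gamma,\qquad \varphi:=\nm\Gamma,\qquad \rho:=\tau^2/\varphi^2 .
\]
Under the assumptions below, $\Gamma$ and $\Omega$ agree up to constant factors in the Loewner order. Thus $\rho\in[1,d]$ counts the directions that contribute to the error. Either of $d_\lambda$ and $\rho$ can be large while the other is bounded.

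\section{Corrected bootstrap error estimation}

\subsection{Correcting the bias}

Following \citet{rzp}, define the reduced penalty
\begin{equation}\label{eq:nuhat}
\wh\nu:=\min\{t\in[\lambda/2,\lambda]:t\ge\lambda\wh p_t\}.
\end{equation}
The solution $\wh\beta_{\wh\nu}$ is nearly unbiased for $\beta$, so $\wh b:=\wh\beta-\wh\beta_{\wh\nu}$ estimates the bias of $\wh\beta$. To imitate the remaining error $\wh\beta_{\wh\nu}-\beta$, we use the linearized bootstrap with independent standard normal weights $w_1,\dots,w_m$:
\begin{equation}\label{eq:delta}
\Delta^*:=\frac1m\sum_{i=1}^m w_i\wh\psi_i,\qquad \wh\psi_i:=R_\lambda(z_ie_{\lambda,i}-\lambda\wh\beta).
\end{equation}

\subsection{Correcting the center of the squared error}

The variable $\nm{\wh b+\Delta^*}^2$ ignores the correlation between $\wh b$ and $\wh\beta_{\wh\nu}$, and it reproduces the variance of $\wh\beta_{\wh\nu}$ only to first order. Both defects can exceed the standard deviation of $T^2$ when $\rho$ is large. The identity
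\[
T^2=\nm{\wh b}^2+2\ip{\wh\beta-\beta}{\wh\beta_{\wh\nu}-\beta}-\nm{\wh\beta_{\wh\nu}-\beta}^2
\]
suggests a repair. Put
\begin{gather*}
S_{t,t'}:=\tr(R_t\wh HR_{t'}),\qquad N_{t,t'}:=\tr\{(I-P_t)(I-P_{t'})\},\\
\wh C_{t,t'}:=\frac{S_{t,t'}}m\,\frac{\ip{e_t}{e_{t'}}}{N_{t,t'}},\qquad
\wh C_0:=\frac{S_{\lambda,\lambda}}m\,\frac{\nm{e_\lambda}^2}m .
\end{gather*}
The corrected replicate is
\begin{equation}\label{eq:rep}
L^*:=\nm{\wh b+\Delta^*}^2+2\wh C_{\lambda,\wh\nu}-\wh C_{\wh\nu,\wh\nu}-\wh C_0,\qquad T^*:=\sqrt{\max(L^*,0)} .
\end{equation}
The first two correction terms estimate the means of the last two terms of the identity. The third removes the conditional mean of $\nm{\Delta^*}^2$. All three estimates miss their targets by $(\tr\Omega-\tau)/m$, and this discrepancy cancels because the coefficients $2,-1,-1$ sum to zero.

\subsection{The reported error bound}

\begin{algorithm}[H]
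\caption{Corrected linearized bootstrap}\label{alg}
\noindent\textbf{Input:} $Z,u,\lambda$, integers $1\le k\le B$, and a smoothing level $\eta\in[0,1]$.
\begin{enumerate}[itemsep=1pt,topsep=3pt]
\item Compute $\wh\beta$, $\wh\nu$, $\wh b$ and the three correction terms.
\item Draw independent replicates $T_1^*,\dots,T_B^*$ from \eqref{eq:delta} and \eqref{eq:rep}.
\item Draw $U_0,\dots,U_B$ independently and uniformly from $[0,1]$.
\item Let $\wh\epsilon$ be the $k$th smallest of $T_b^*\exp\{\eta(U_b-U_0)\}$, $b=1,\dots,B$.
\end{enumerate}
\noindent\textbf{Output:} $(\wh\beta,\wh\epsilon)$.
\end{algorithm}

With $\eta=0$, the bound is an ordinary bootstrap order statistic, and this choice suffices when $\rho=o(m)$. For larger $\rho$, the error is too concentrated for its distribution to be estimated. A small positive $\eta$ then restores exact coverage and changes the bound by a factor of at most $\exp(\eta)$. The algorithm needs one singular value decomposition of $Z$, a scalar root search, and $O(Bmd)$ further operations.

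\section{Finite-sample and asymptotic theory}

\begin{assumption}[Quadratic forms of the sketch rows]\label{ass:quad}
For every $p\ge2$ there is $K_p<\infty$ such that $(\E|s_1^\top Ms_1-\tr M|^p)^{1/p}\le K_p\nm M$ for all $M\in\R^{n\times n}$.
\end{assumption}

\begin{assumption}[Nondegeneracy]\label{ass:nd}
There is $c_0>0$ such that $\Omega\succeq c_0\Gamma$.
\end{assumption}

Constants $c,C$ depend only on $c_0$ and the $K_p$, and may change between lines.

\begin{lemma}[Sufficient conditions]\label{lem:suff}
Let the entries of $s_1$ be i.i.d.\ copies of a variable $s$ with mean zero, variance one and finite moments of all orders. Then Assumption~\ref{ass:quad} holds with constants depending only on the law of $s$. If $s$ is not Rademacher, Assumption~\ref{ass:nd} holds for all data with $c_0=\min\{1,(\E s^4-1)/2\}$. If $s$ is Rademacher, it holds with $c_0=1-2\max_jr_j^2/\nm r^2$ whenever this number is positive.
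\end{lemma}
The proof is in Appendix~\ref{app:suff}.

We first expand the squared error and its bootstrap version around a common center. Consistency and coverage follow from this expansion. The last two results describe the limits of error estimation.

\subsection{A common expansion for the error and the bootstrap}

Write $\gamma:=(d_\lambda+1)/m$, $\bar\psi:=m^{-1}\sum_i\psi_i$ and $\Delta^\circ:=m^{-1}\sum_iw_i(\psi_i-\bar\psi)$.

\begin{proposition}[Common expansion]\label{prop:exp}
Under Assumption~\ref{ass:quad}, there is a constant $\gamma_0>0$ such that the following holds when $\gamma\le\gamma_0$. There are a deterministic vector $\mu$, equal to zero if $\beta=0$, a deterministic number $c_*$ with $|c_*|\le C\sqrt\gamma\,\tau/m$, and a sketch event $\cE$ with $\Pp(\cE^c)\le\exp(-cm)$, such that
\[
T^2=\nm{\mu+\bar\psi}^2+c_*+\mathcal R,\qquad L^*=\nm{\mu+\Delta^\circ}^2+c_*+\mathcal R^*
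\]
and $\E\{(|\mathcal R|+|\mathcal R^*|)\mathbf 1_{\cE}\}\le C\omega$. Here
\[
\omega:=\sqrt\gamma\,\varsigma+\frac{\tau}{m^{3/2}},\qquad \varsigma:=\frac\varphi m+\frac{\nm{\Gamma^{1/2}\mu}}{\sqrt m}.
\]
\end{proposition}
The proof is in Appendix~\ref{app:exp}. The quantity $\varsigma$ is the fluctuation scale of the Gaussian approximation to $T^2$. The shifts caused by $\mu$ and $c_*$ need not be small on this scale. The point of the proposition is that the same shifts occur in both expansions.

\subsection{Bootstrap consistency and coverage}

Let $\Pp^*$ and $\E^*$ denote probability and expectation given the sketch. With $U$ an independent uniform variable on $[0,1]$, define
\[
F_\eta(x):=\Pp\{T\exp(\eta U)\le x\},\qquad \wh F_\eta(x):=\Pp^*\{T^*\exp(\eta U)\le x\},
\]
so that $F_0=F$. Reading $0^{-2}$ as $\infty$, put
\[
\delta_\eta:=\Bigl(\frac{d_\lambda+\min\{\rho,\eta^{-2}\}}m\Bigr)^{1/2}.
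\]

\begin{theorem}[Uniform approximation of the error distribution]\label{thm:dist}
Under Assumptions~\ref{ass:quad} and~\ref{ass:nd}, for every $\eta\in[0,1]$, with probability at least $1-C\delta_\eta^{1/10}$,
\[
\sup_{x\in\R}|\wh F_\eta(x)-F_\eta(x)|\le C\delta_\eta^{1/10}.
\]
\end{theorem}
The proof is in Appendix~\ref{app:dist}.

\begin{theorem}[Coverage and size of the error bound]\label{thm:cov}
Let Assumptions~\ref{ass:quad} and~\ref{ass:nd} hold, and let $\wh\epsilon$ be the output of Algorithm~\ref{alg}.
\begin{enumerate}[label=(\alph*)]
\item For all $n,d,m,X,y,\lambda$, all $1\le k\le B$ and all $\eta\in[0,1]$,
\[
\Bigl|\Pp\{\nm{\wh\beta-\beta}\le\wh\epsilon\}-\frac k{B+1}\Bigr|\le C\Bigl(\frac{d_\lambda+\min\{\rho,\eta^{-2}\}}m\Bigr)^{1/20}.
\]
\item Fix $\alpha\in(0,1)$. Along any sequence of problems with common constants $c_0,K_p$ and with $m\to\infty$, $d_\lambda/m\to0$, $\eta\to0$, $B\to\infty$ and $k/B\to1-\alpha$,
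\[
\wh\epsilon/q(1-\alpha)\xrightarrow{p}1 .
\]
\end{enumerate}
\end{theorem}
The proof is in Appendix~\ref{app:cov}. The choice $\eta=m^{-1/4}$ requires no knowledge of the problem and gives the bound stated in the introduction.

\begin{remark}[Fixed dimension]\label{rem:fixed}
The correction does no harm in the setting of \citet{nkk}. If their Assumptions~1--3 hold and $\nm y^2/n$ is bounded, then Algorithm~\ref{alg} with $\eta=0$ has coverage $k/(B+1)+o(1)$, without our Assumptions~\ref{ass:quad} and~\ref{ass:nd}. This is also shown in Appendix~\ref{app:cov}.
\end{remark}

\begin{remark}[Sketch-size selection]
Run Algorithm~\ref{alg} at $K$ candidate sizes with $k/(B+1)\ge1-\alpha/K$, and select the first size whose bound meets a given tolerance. The selected error can exceed the tolerance only if one of the $K$ bounds fails. This has probability at most $\alpha$ plus the sum of the $K$ error terms in Theorem~\ref{thm:cov}(a). The Bonferroni guarantee of \citet[Theorem~3]{nkk} thus holds in growing dimension and with fixed $B$.
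\end{remark}

\subsection{Necessity of the dimension conditions and of a correction}

In this subsection the sketch is Gaussian. An estimator is any, possibly randomized, function of $(Z,u,\lambda,X)$.

\begin{theorem}[Limits of error estimation]\label{thm:lower}
For $c_1,\alpha\in(0,1)$ there is $c_2>0$ such that the following hold for all large $m$.
\begin{enumerate}[label=(\alph*)]
\item Over the problems with $d_\lambda\le c_1m$ and $\rho\le2$,
\[
\inf_{\wh q}\sup_{X,y,\lambda}\Pp\Bigl\{\Bigl|\frac{\wh q}{q(1-\alpha)}-1\Bigr|>c_2\Bigr\}\ge\frac14,\qquad
\inf_{\wh F}\sup_{X,y,\lambda}\Pp\Bigl\{\sup_x|\wh F(x)-F(x)|>c_2\Bigr\}\ge\frac14 .
\]
\item The second inequality also holds over the problems with $d_\lambda\le1$ and $\rho\le c_1m$.
\end{enumerate}
\end{theorem}
The proof is in Appendix~\ref{app:lower}.

The two methods of \citet{nkk} draw multinomial counts $W_1,\dots,W_m$ by resampling $m$ rows. One refits the weighted ridge problem and records the distance of the refit from $\wh\beta$. The other records $\nm{m^{-1}\sum_i(W_i-1)\wh\psi_i}$. Each reports the empirical $(1-\alpha)$-quantile of $B$ replicates.

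\begin{proposition}[Failure of the uncorrected bounds]\label{prop:fail}
Let $d_0=o(m)$ be a sequence of positive integers. There are problems with $d=d_0+1$, $d_\lambda\ge d_0$ and $\rho\le2$ on which, for every $\alpha\in(0,1)$ and every sequence $B$,
\begin{enumerate}[label=(\alph*)]
\item the coverage of the uncorrected linearized bootstrap tends to zero if $d_0/m^{1/2}\to\infty$;
\item the coverage of the bootstrap with refitting tends to zero if $d_0/m^{3/4}\to\infty$.
\end{enumerate}
\end{proposition}
The proof is in Appendix~\ref{app:fail}. On these problems Algorithm~\ref{alg} is valid with $\eta=0$.

\section{Discussion}

\subsection{Why the effective dimension is the threshold}

Directions with large eigenvalues contribute little to the coefficient error, but each uses up about one sketch row. The remaining directions are then penalized too heavily, by a relative amount of order $d_\lambda/m$. The resulting bias can exceed the noise level $m^{-1/2}$ once $d_\lambda\gg\sqrt m$. It is proportional to an unknown coefficient, which is itself known only up to the noise level. The bias can therefore be estimated to within $d_\lambda/m$ times the noise level, and this is negligible exactly when $d_\lambda=o(m)$. The obstruction comes from the penalty: Gaussian-sketched least squares is unbiased \citep{ahfock}.

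\subsection{Scope and possible extensions}

Theorem~\ref{thm:lower} concerns estimation of the quantile and of the distribution. It does not rule out valid bounds at proportional effective dimension, but their ratio to the quantile cannot always tend to one. The exponent $1/20$ comes from a simple smoothing argument and is not claimed to be optimal. Nor do we claim that the exponents in Proposition~\ref{prop:fail} mark the first failure of the uncorrected methods. Row sampling in growing dimension remains open, because unequal leverages prevent the use of a single reduced penalty in our proof.

\section{Conclusion}

Two corrections computed from the observed sketch extend asymptotically exact bootstrap coverage for sketched ridge regression from fixed dimension to the range $d_\lambda=o(m)$, with a finite-sample bound that is uniform over the data. At proportional effective dimension, the error quantile cannot be estimated consistently from the compressed data on all problems.

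\appendix
\numberwithin{equation}{section}

\section{Notation and tools used in the proofs}

The error and the algorithm are equivariant under rescaling. In Appendices~\ref{app:exp} and~\ref{app:dist} and in the proof of Theorem~\ref{thm:cov}, we therefore take $\lambda=\sigma=1$. All coefficient vectors lie in the range of $H$, so we also take $H$ invertible. Put
\[
A_t:=(H+tI)^{-1},\qquad a_i:=Az_i,\qquad |M|_\Gamma:=\nm{M\Gamma^{1/2}},\qquad \omega_0:=\sqrt\gamma\,\varphi+\tau/\sqrt m .
\]
Then $\Gamma^{1/2}=AH^{1/2}$, $|I|_\Gamma=\sqrt\tau$, $|\Gamma^{1/2}|_\Gamma=\varphi$, and $\omega=\omega_0/m+\sqrt{\gamma/m}\,\nm{\Gamma^{1/2}\mu}$. The normal equation gives $\E z_i\varepsilon_i=\beta$. By Cauchy--Schwarz and $A\preceq I$,
\[
\nm{H^{-1/2}\beta}\le1,\qquad \max(\varphi,\varphi^2)\le\tau\le d_\lambda .
\]

We write $V=O_L(a)$ if $(\E\nm V^p)^{1/p}\le C_pa$ for every $p\ge2$. By H\"older's inequality, such bounds may be multiplied. Three tools are used throughout.

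\begin{description}
\item[(T1) One row.] If $M$ does not depend on row $i$, then $MH^{1/2}=O_L(a)$ implies $Mz_i=O_L(a)$, and $H^{1/2}MH^{1/2}=O_L(a)$ implies $z_i^\top Mz_i-\tr(HM)=O_L(a)$. Also $\varepsilon_i=O_L(1)$. These follow from Assumption~\ref{ass:quad} by conditioning.

\item[(T2) Concentration.] Let $V$ be a scalar, vector or matrix function of the rows. Suppose that for each $i$ there is $V^i$, not depending on row $i$, with $V-V^i=O_L(a)$. Then $V-\E V=O_L(\sqrt m\,a)$. Indeed, the $i$th Doob martingale difference of $V$ equals that of $V-V^i$, and Burkholder's inequality in Hilbert space applies. We call $V-V^i$ an increment.

\item[(T3) Anti-concentration.] A nonzero polynomial $Q$ of degree at most two in a Gaussian vector satisfies $\Pp\{|Q|\le a(\E Q^2)^{1/2}\}\le C\sqrt a$ for all $a>0$, with $C$ absolute \citep[Theorem~8]{cw}.
\end{description}

\section{Proof of Lemma~\ref{lem:suff}: sufficient conditions}\label{app:suff}

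Lemma~B.26 of \citet{bai} bounds $\E|s_1^\top Ms_1-\tr M|^p$ by
\[
C_p\bigl[(\E s^4\,\nm M^2)^{p/2}+\E|s|^{2p}\tr\{(MM^\top)^{p/2}\}\bigr].
\]
The trace is at most $\nm M^p$ for $p\ge2$, which gives Assumption~\ref{ass:quad}. For $x\in\R^d$, put $v:=XAx/n$. Then $x^\top\Gamma x=\nm v^2\nm r^2$ and, as in \citet[Proposition~1]{nkk},
\[
x^\top\Omega x=\operatorname{Var}(v^\top s_1s_1^\top r)=\nm v^2\nm r^2+(v^\top r)^2+(\E s^4-3)\sum_jv_j^2r_j^2 .
\]
The right side is affine and nondecreasing in $\E s^4$. It is nonnegative at $\E s^4=1$ and at least $\nm v^2\nm r^2$ at $\E s^4=3$. This proves the first claim about $c_0$. The second follows from $\sum_jv_j^2r_j^2\le\nm v^2\max_jr_j^2$. \qed

\section{Proof of Proposition~\ref{prop:exp}: the common expansion}\label{app:exp}

Throughout, $M$ is an arbitrary deterministic matrix with $d$ columns, and $\gamma_0$ is sufficiently small.

\paragraph{Step 1: the event $\cE$.}
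For a set $J$ of at most two indices, let
\[
\wh H^J:=\frac1m\sum_{i\notin J}z_iz_i^\top,\qquad \wh v^J:=\frac1m\sum_{i\notin J}z_i\varepsilon_i,\qquad \cE^J:=\{\wh H^J+I/2\succeq c_3(H+I)\},
\]
and let $\cE:=\bigcap_J\cE^J$. We bound $\Pp(\cE^c)$, for a small constant $c_3$, by the small-ball method \citep{km}.

Consider the vectors $x$ with $\nm x^2\le x^\top Hx=1$. The Paley--Zygmund inequality gives $\E\min(|x^\top z_i|,1)\ge4c$. Since $\nm{A^{-1/2}x}^2\le2$, symmetrization and contraction bound the expected uniform deviation of $m^{-1}\sum_i\min(|x^\top z_i|,1)$ from its mean by $4\sqrt{2d_\lambda/m}\le c$. By the bounded-difference inequality, all these averages are at least $2c$ with probability at least $1-\exp(-2c^2m)$. Deleting two rows lowers them by at most $2/m\le c$. Hence $x^\top\wh H^Jx\ge c^2\ge c^2x^\top(H+I)x/2$ for all $J$. If instead $\nm x^2>x^\top Hx$, then $\nm x^2/2\ge x^\top(H+I)x/4$. By homogeneity, $\Pp(\cE^c)\le\exp(-cm)$.

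For $t\in[1/2,1]$, let $R_t^J:=(\wh H^J+tI)^{-1}$ on $\cE^J$ and $R_t^J:=A_t$ otherwise. Put
\[
\theta_t^J:=R_t^J(\wh v^J-t\beta),\qquad e_{t,i}:=\varepsilon_i-z_i^\top\theta_t ,
\]
omitting the superscript when $J$ is empty. On $\cE$, these $R_t$ and $e_t$ are the original ones and $\theta_t=\wh\beta_t-\beta$. Always $0\preceq R_t^J\preceq CA$, and $R^J_t$ does not depend on the rows in $J$.

By (T1), $MA_tz_i=O_L(|M|_\Gamma)$ and $A^{1/2}z_i=O_L(\sqrt{d_\lambda})$. Applying (T2), and noting that $\E\wh H^J-H=-|J|H/m$, gives the first of the bounds
\begin{equation}\label{eq:basic}
MA_t(\wh H^J-H)A^{1/2}=O_L(\sqrt\gamma|M|_\Gamma),\qquad M(R_t^J-A_t)A^{-1/2}=O_L(\sqrt\gamma|M|_\Gamma).
\end{equation}
The second follows because $R_t^J-A_t$ is either zero or $-A_t(\wh H^J-H)R_t^J$.

In particular, $MR_t^Jz_i$, $MR_t^JH^{1/2}$ and $M\theta_t^J$ are $O_L(\sqrt m|M|_\Gamma)$, while $z_i^\top R_t^Jz_j$ and $e_{t,i}$ are $O_L(m)$. With $R_t^J\preceq CA$, these crude bounds show that each term built from the modified resolvents below is at most a fixed power of $m$ times the order claimed for it. Since $\Pp(\cE^c)\le\exp(-cm)$, Cauchy--Schwarz puts its restriction to $\cE^c$ within that order. We may therefore use identities valid on $\cE$ inside expectations and $O_L$-bounds. Statements about $T$, $L^*$, $\wh\nu$, $1/\wh p_t$, $N_{t,t'}$ and the correction terms are made on $\cE$ only.

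\paragraph{Step 2: deleting one row.}
Let $p_t:=\E\wh p_t$. By concavity, $\E\tr P_t\le\tr(HA_t)\le2d_\lambda$, so $p_t\in[1-2\gamma,1]$. By continuity there is a deterministic $\nu\in[1-2\gamma,1]$ with
\[
p_\nu=\nu .
\]
From now on $t,t'\in\{\nu,1\}$. Put $D_t^J:=(R_t^J-A)H^{1/2}$. Since $(A_t-A)H^{1/2}=(1-t)\Gamma^{1/2}A_t$, \eqref{eq:basic} and (T1) give
\begin{equation}\label{eq:D}
MD_t^J=O_L(\sqrt\gamma|M|_\Gamma),\qquad MR_t^iz_i=O_L(|M|_\Gamma).
\end{equation}
Let $\ell_{t,i}:=z_i^\top R_t^iz_i/m$ and $\pi_{t,i}:=1/(1+\ell_{t,i})$. On $\cE$, the Sherman--Morrison formula gives
\begin{equation}\label{eq:sm}
\begin{gathered}
R_tz_i=\pi_{t,i}R_t^iz_i,\qquad R_t^i-R_t=\frac{\pi_{t,i}}mR_t^iz_iz_i^\top R_t^i,\qquad \wh p_t=\frac1m\sum_i\pi_{t,i},\\
\theta_t-\theta_t^i=\frac{e_{t,i}}mR_t^iz_i,\qquad e_{t,i}=\pi_{t,i}(\varepsilon_i-z_i^\top\theta_t^i).
\end{gathered}
\end{equation}
We claim that
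\begin{equation}\label{eq:scalars}
e_{t,i}-\varepsilon_i=O_L(\sqrt\gamma),\quad \pi_{t,i}-p_t=O_L(\sqrt{\gamma/m}),\quad \wh p_t-p_t=O_L(1/m),\quad 1/\wh p_t=O_L(1).
\end{equation}
We have $\ell_{t,i}=O_L(\gamma)$, and (T2) gives $\nm{H^{1/2}\theta_t^i}\le C\nm{A^{1/2}(\wh v^i-t\beta)}=O_L(\sqrt\gamma)$. This proves the first bound. The last follows from $1/\wh p_t\le m^{-1}\sum_i(1+\ell_{t,i})$.

Next, $\nm{H^{1/2}R_t^iH^{1/2}}\le C\sqrt{d_\lambda}$, so $\ell_{t,i}=\tr(HR_t^i)/m+O_L(\sqrt{\gamma/m})$. The increments of $\tr(HR_t)$ are $O_L(\gamma)$ by \eqref{eq:sm}. Hence $\ell_{t,i}$, and with it $\pi_{t,i}$, is within $O_L(\sqrt{\gamma/m})$ of a constant. Taking expectations in the formula for $\wh p_t$ gives the second bound.

Finally, $\tr P_t=\tr(I-tR_t)$ changes by $t\pi_{t,i}\nm{R_t^iz_i}^2/m$ when row $i$ is deleted. Since $(R_t^i)^2\preceq CA$, this change equals $tp_t\tr\{H(R_t^i)^2\}/m+O_L(\sqrt{\gamma/m})$. The first term does not depend on row $i$, so (T2) gives $\tr P_t-\E\tr P_t=O_L(\sqrt\gamma)$. This proves the third bound.

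\paragraph{Step 3: linear functionals of the error.}
Let $\kappa_t:=t/p_t\in[1,1+2\gamma]$, and define
\[
\mu_t:=(1-\kappa_t)A_{\kappa_t}\beta,\qquad \mu:=\mu_1,\qquad \zeta_t:=\theta_t-\mu_t,\qquad \chi_t:=\zeta_t-\bar\psi .
\]
Then $\mu_\nu=0$ and
\begin{equation}\label{eq:mu}
\nm\mu^2\le2\gamma|\mu^\top A_{\kappa_1}\beta|\le2\gamma\nm{\Gamma^{1/2}\mu}.
\end{equation}
The deleted versions are $\bar\psi^i:=\bar\psi-a_i\varepsilon_i/m$, $\zeta_t^i:=\theta_t^i-\mu_t$ and $\chi_t^i:=\zeta_t^i-\bar\psi^i$. By Step~2,
\begin{equation}\label{eq:chiinc}
\chi_t-\chi_t^i=\frac1m\bigl\{(R_t^i-A)z_ie_{t,i}+a_i(e_{t,i}-\varepsilon_i)\bigr\},\qquad M(\chi_t-\chi_t^i)=O_L(\sqrt\gamma|M|_\Gamma/m).
\end{equation}
We claim that
\begin{equation}\label{eq:chi}
M\bar\psi=O_L(|M|_\Gamma/\sqrt m),\qquad M\chi_t=O_L(\sqrt{\gamma/m}\,|M|_\Gamma).
\end{equation}
The same bounds then hold for the deleted versions.

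By (T2), only $\E\chi_t$ needs to be bounded. Fix $x\in\R^d$ and put $b:=A_{\kappa_t}x$, so that $\nm{H^{1/2}b}\le\nm{\Gamma^{1/2}x}$. The sketched normal equation is $t(\beta+\theta_t)=m^{-1}\sum_iz_ie_{t,i}$. Take expectations and replace $\pi_{t,1}$ by $p_t$ in the formula for $e_{t,1}$. This gives
\[
t\,b^\top(\beta+\E\theta_t)=p_t\,b^\top(\beta-H\E\theta_t^1)+O(\sqrt{\gamma/m}\,\nm{H^{1/2}b}).
\]
Moreover $b^\top H(\theta_t-\theta_t^1)=O_L(\nm{H^{1/2}b}/m)$. After division by $p_t$,
\[
x^\top\E\chi_t=b^\top\{(H+\kappa_tI)\E\theta_t+(\kappa_t-1)\beta\}=O(\sqrt{\gamma/m}\,\nm{\Gamma^{1/2}x}).
\]
Applying this to each row of $M$ proves \eqref{eq:chi}.

\paragraph{Step 4: products of dependent factors.}
We show that
\begin{equation}\label{eq:prod}
D_t^\top V=O_L(\omega_0)\qquad\text{for }V\in\{D_{t'},\ \sqrt m\,\chi_{t'},\ \sqrt m\,\bar\psi\}.
\end{equation}
On $\cE$ we have $D_t^\top=H^{1/2}R_t(H-\wh H)A_t+(1-t)A_t\Gamma^{1/2}$. The matrices $H^{1/2}R_t\wh H^{1/2}$ and $H^{1/2}R_tA^{-1/2}$ have bounded operator norm. Hence, with $\Psi:=A^{1/2}(\wh H-H)A_t$,
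\begin{align}
\nm{D_t^\top V}&\le C\Bigl(\frac1m\sum_i\nm{z_i^\top A_tV}^2\Bigr)^{1/2}+C\nm{\Gamma^{1/2}V},\label{eq:pa}\\
\nm{D_t^\top V}&\le C\nm{\Psi V}+4\gamma\nm{\Gamma^{1/2}V}.\label{eq:pb}
\end{align}
For the first two choices of $V$, Steps~2 and~3 show that $\Gamma^{1/2}V$ and $\Gamma^{1/2}V^i$ are $O_L(\sqrt\gamma\varphi)$ and that $V-V^i=O_L(\sqrt{\gamma\tau/m})$. Thus
\[
z_i^\top A_tV=z_i^\top A_tV^i+(A_tz_i)^\top(V-V^i)=O_L(\omega_0),
\]
and \eqref{eq:pa} applies.

For the third choice, the same splitting gives $z_i^\top A_t\bar\psi=O_L(\varphi/\sqrt m+\tau/m)$. Let $\Psi^i$ be $\Psi$ with $\wh H^i$ in place of $\wh H$. By \eqref{eq:basic} with $M=\Gamma^{1/2}$, we have $\Psi^ia_i=O_L(\sqrt\gamma\varphi)$. Therefore
\[
\Psi\bar\psi-\Psi^i\bar\psi^i=\frac1mA^{1/2}z_i\,z_i^\top A_t\bar\psi+\frac1m\Psi^ia_i\varepsilon_i=O_L(\omega_0/m).
\]
The mean $\E\Psi\bar\psi=m^{-1}\E(A^{1/2}z_1\,z_1^\top A_t\psi_1)$ has norm $O(\tau/m)$, since $x^\top A^{1/2}z_1=O_L(1)$ for every unit vector $x$. So (T2) gives $\Psi\bar\psi=O_L(\omega_0/\sqrt m)$, and \eqref{eq:pb} completes the proof of \eqref{eq:prod}.

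Each factor in \eqref{eq:prod} is $O_L(\sqrt\tau)$ and changes by $O_L(\sqrt{\tau/m})$ when a row is deleted. Thus \eqref{eq:prod} also holds after deleting one row, and after deleting two rows when $V=D_{t'}$. Since $R_t^JH^{1/2}=\Gamma^{1/2}+D_t^J$, it follows with \eqref{eq:D} that
\begin{equation}\label{eq:RR}
H^{1/2}(R_t^JR_{t'}^J-A^2)H^{1/2}=O_L(\omega_0).
\end{equation}

Let $\tau_{tt'}:=\E\tr(HR_tR_{t'})=O(\tau)$. An increment of this trace consists of two terms of the form $-\pi_{t,i}\ip{R_t^iz_i}{R_{t'}^iHR_t^iz_i}/m$ and one term bounded by $\nm{D_t-D_t^i}\nm{D_{t'}-D_{t'}^i}$. All are $O_L(\tau/m)$, because $\nm{R_{t'}^iHR_t^iH^{1/2}}\le C\nm{R_{t'}^iH^{1/2}}$. Now (T1), (T2) and \eqref{eq:RR} give
\begin{equation}\label{eq:diag}
\ip{R_t^iz_i}{R_{t'}^iz_i}=\tau_{tt'}+(\nm{a_i}^2-\tau)+O_L(\omega_0).
\end{equation}
The variables $\nm{a_i}^2-\tau$ are independent, centered and $O_L(\varphi)$. Multiply \eqref{eq:diag} by $\pi_{t,i}\pi_{t',i}$, use \eqref{eq:scalars}, and average over $i$. This yields
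\begin{equation}\label{eq:S}
S_{t,t'}=p_tp_{t'}\tau_{tt'}+O_L(\omega_0),\qquad \nm{R_1z_i}^2=S_{1,1}+\nm{a_i}^2-\tau+O_L(\omega_0).
\end{equation}
For $i\ne j$, we have $z_j^\top R_1^{ij}z_i=O_L(\sqrt{d_\lambda})$, and so $(R_1^i-R_1^{ij})z_i=O_L(\sqrt{\tau/m})$. Hence $\ip{R_1^iz_i}{R_1^jz_j}=z_i^\top(R_1^{ij})^2z_j+O_L(\omega_0)$. Using \eqref{eq:RR}, (T1) twice, $\ip{a_i}{a_j}=O_L(\varphi)$ and $\pi_{1,i}=1+O_L(\gamma)$, we obtain
\begin{equation}\label{eq:off}
\ip{R_1z_i}{R_1z_j}=\ip{a_i}{a_j}+O_L(\omega_0),\qquad i\ne j .
\end{equation}

\paragraph{Step 5: expansion of the squared error.}
For $V\in\{\bar\psi,\chi_1,\chi_\nu\}$, an increment of $\ip V{\chi_t}$ is
\[
\ip{V^i}{\chi_t-\chi_t^i}+\ip{V-V^i}{\chi_t^i}+\ip{V-V^i}{\chi_t-\chi_t^i}.
\]
The first term is $O_L(\omega_0/m^{3/2})$ by \eqref{eq:chiinc}, (T1), \eqref{eq:chi} and the deleted form of \eqref{eq:prod}. The second is of the same type if $V=\chi_{t'}$. If $V=\bar\psi$, it equals $\varepsilon_ia_i^\top\chi_t^i/m=O_L(\sqrt\gamma\varphi/m^{3/2})$. The third is $O_L(\tau/m^2)$. Similarly, the increments of $\nm{\bar\psi}^2$ are $O_L(\varphi/m^{3/2}+\tau/m^2)$. By (T2),
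\begin{equation}\label{eq:conc}
\ip V{\chi_t}-\E\ip V{\chi_t}=O_L\Bigl(\frac{\omega_0}m\Bigr),\qquad \nm{\bar\psi}^2-\frac{\tr\Omega}m=O_L\Bigl(\frac{\varphi+\omega_0}m\Bigr).
\end{equation}
Also $\ip\mu{\chi_t}=O_L(\omega)$ by \eqref{eq:chi}. Define
\[
c_{tt'}:=\E\ip{\zeta_t}{\zeta_{t'}},\qquad c_*:=c_{11}-\tr\Omega/m=\E(2\ip{\bar\psi}{\chi_1}+\nm{\chi_1}^2).
\]
Then $|c_*|\le C\sqrt\gamma\tau/m$ by \eqref{eq:chi}. Expanding $\theta_1=\mu+\bar\psi+\chi_1$ and $b_0:=\theta_1-\theta_\nu=\mu+\chi_1-\chi_\nu$ gives
\begin{align}
T^2&=\nm{\mu+\bar\psi}^2+c_*+O_L(\omega),\notag\\
\nm{b_0}^2&=\nm\mu^2+c_{11}-2c_{1\nu}+c_{\nu\nu}+O_L(\omega).\label{eq:b0}
\end{align}
The first line is the first assertion of the proposition.

\paragraph{Step 6: the covariance estimates.}
We prove that
\begin{equation}\label{eq:Chat}
\wh C_{t,\nu}=c_{t\nu}-(\tr\Omega-\tau)/m+O_L(\omega_0/m).
\end{equation}
Since $\zeta_\nu=\theta_\nu$, exchangeability gives $c_{t\nu}=\E\ip{\zeta_t}{R_\nu(z_1\varepsilon_1-\nu\beta)}$. By \eqref{eq:sm},
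\[
R_\nu(z_1\varepsilon_1-\nu\beta)=\nu R_\nu^1(z_1\varepsilon_1-\beta)+\Bigl\{(\pi_{\nu,1}-\nu)\varepsilon_1+\frac{\nu\pi_{\nu,1}}mz_1^\top R_\nu^1\beta\Bigr\}R_\nu^1z_1 .
\]
The scalar in braces is $O_L(\sqrt{\gamma/m})$, because $p_\nu=\nu$. Also
\[
\ip{\zeta_t}{R_\nu^1z_1}=\ip{\zeta_t^1}{R_\nu^1z_1}+O_L(\tau/m)=O_L\{(\varphi+\omega_0)/\sqrt m\}
\]
by \eqref{eq:chi} and \eqref{eq:prod}. The term with braces thus contributes $O(\omega_0/m)$ to $c_{t\nu}$. The other term has mean zero given rows $2,\dots,m$, so $\zeta_t$ may be replaced there by $\zeta_t-\zeta_t^1$. Hence
\[
mc_{t\nu}=\nu\,\E\bigl[e_{t,1}\ip{R_t^1z_1}{R_\nu^1(z_1\varepsilon_1-\beta)}\bigr]+O(\omega_0).
\]
By \eqref{eq:diag}, \eqref{eq:RR} and $\nm{H^{-1/2}\beta}\le1$, the inner product equals
\[
\varepsilon_1\tau_{t\nu}+\{\varepsilon_1(\nm{a_1}^2-\tau)-a_1^\top A\beta\}+O_L(\omega_0).
\]
The expression in braces is $O_L(\varphi)$, and its product with $\varepsilon_1$ has mean $\tr\Omega-\tau$, which is therefore $O(\varphi)$. Put $\xi_t:=\E(e_{t,1}\varepsilon_1)=O(1)$. Using $\nu e_{t,1}=\varepsilon_1+O_L(\sqrt\gamma)$ and then \eqref{eq:S},
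\begin{equation}\label{eq:mean}
mc_{t\nu}-(\tr\Omega-\tau)=\nu\tau_{t\nu}\xi_t+O(\omega_0)=S_{t,\nu}\,\xi_t/p_t+O_L(\omega_0).
\end{equation}

It remains to estimate $\xi_t/p_t$. We have $\ip{e_t}\varepsilon/m=\nm\varepsilon^2/m-\wh v^\top\theta_t$. The increments of $\wh v^\top\theta_t$ are
\[
m^{-1}\{\varepsilon_i(\varepsilon_i-e_{t,i})+e_{t,i}(\wh v^i)^\top R_t^iz_i\}=O_L(1/m),
\]
so $\ip{e_t}\varepsilon/m=\xi_t+O_L(m^{-1/2})$. The identities $e_\nu=\varepsilon-Z\theta_\nu$ and $Z^\top e_t/m=t\wh\beta_t$ give
\[
\ip{e_t}{e_\nu}/m=\ip{e_t}\varepsilon/m-t\ip{\beta+\mu_t}{\zeta_\nu}-t\ip{\zeta_t}{\zeta_\nu}.
\]
The middle term is $O_L(m^{-1/2})$ by \eqref{eq:chi}, since $\nm{\Gamma^{1/2}(\beta+\mu_t)}\le C$. As $\varphi+\omega_0\le C\sqrt m$, \eqref{eq:conc} and \eqref{eq:mean} give $\ip{\zeta_t}{\zeta_\nu}=S_{t,\nu}\xi_t/(mp_t)+O_L(m^{-1/2})$. Diagonalizing $ZZ^\top$ shows that $N_{t,\nu}=m\wh p_t-tS_{t,\nu}$. Therefore
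\[
\frac{\ip{e_t}{e_\nu}}m=\frac{\xi_t}{p_t}\Bigl(p_t-\frac{tS_{t,\nu}}m\Bigr)+O_L(m^{-1/2})=\frac{\xi_t}{p_t}\,\frac{N_{t,\nu}}m+O_L(m^{-1/2}).
\]
Chebyshev's sum inequality gives $N_{t,\nu}\ge m\wh p_t\wh p_\nu$, so $m/N_{t,\nu}=O_L(1)$. Multiplying the last display by $S_{t,\nu}/N_{t,\nu}=O_L(\tau/m)$ and using \eqref{eq:mean} proves \eqref{eq:Chat}. It also shows that $\wh C_{t,\nu}=O_L(\tau/m)$.

\paragraph{Step 7: expansion of the bootstrap replicate.}
Let $f_i:=R_1z_ie_{1,i}=O_L(\sqrt\tau)$. On $\cE$ we have $\bar f=R_1\wh\beta$ and $\wh\psi_i=f_i-\bar f$. Thus
\[
\Delta^*=\frac1m\sum_i(w_i-\bar w)f_i,\qquad \Delta^\circ=\frac1m\sum_i(w_i-\bar w)a_i\varepsilon_i .
\]
By \eqref{eq:D} and \eqref{eq:scalars}, $\ip\mu{f_i-a_i\varepsilon_i}=O_L(\sqrt\gamma\nm{\Gamma^{1/2}\mu})$. Replacing $\chi_t$ by $\chi_t^i$ and using \eqref{eq:chi} and \eqref{eq:prod} gives $\ip{\chi_t}{f_i}=O_L(\omega_0/\sqrt m)$. Hence $\ip{b_0}{f_i}-\ip\mu{a_i\varepsilon_i}=O_L(\sqrt m\,\omega)$. Conditioning on the sketch,
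\begin{equation}\label{eq:blin}
\ip{b_0}{\Delta^*}=\ip\mu{\Delta^\circ}+O_L(\omega).
\end{equation}
Let $\Theta_{ij}:=\ip{f_i}{f_j}-\ip{a_i}{a_j}\varepsilon_i\varepsilon_j$. By \eqref{eq:off} and \eqref{eq:S},
\[
\Theta_{ij}=O_L(\omega_0)\quad(i\ne j),\qquad \Theta_{ii}=S_{1,1}e_{1,i}^2-\tau\varepsilon_i^2+O_L(\omega_0).
\]
So $\Theta=O_L(m\omega_0)$. Centering the weights changes the trace of this quadratic form by at most $\nm\Theta$, and the form deviates from its trace by $O_L(m\omega_0)$. Since $\nm\varepsilon^2/m=1+O_L(m^{-1/2})$,
\begin{equation}\label{eq:bquad}
\nm{\Delta^*}^2-\nm{\Delta^\circ}^2=m^{-2}\tr\Theta+O_L(\omega_0/m)=\wh C_0-\tau/m+O_L(\omega_0/m).
\end{equation}
Combining \eqref{eq:b0}, \eqref{eq:Chat}, \eqref{eq:blin} and \eqref{eq:bquad} yields
\begin{equation}\label{eq:almost}
\nm{b_0+\Delta^*}^2+2\wh C_{1,\nu}-\wh C_{\nu,\nu}-\wh C_0=\nm{\mu+\Delta^\circ}^2+c_*+O_L(\omega).
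\end{equation}

\paragraph{Step 8: replacing $\nu$ by $\wh\nu$.}
Now let $t,t'$ range over $[1/2,1]$, and put $Q_t:=(ZZ^\top/m+tI)^{-1}$. The function $t/\wh p_t=m/\tr Q_t$ has derivative $m\tr(Q_t^2)/(\tr Q_t)^2\ge1$. By \eqref{eq:nuhat}, either its value at $\wh\nu$ is one, or $\wh\nu=1/2$ and the value exceeds one. In both cases
\[
|\wh\nu-\nu|\le|\nu/\wh p_\nu-1|=O_L(1/m).
\]
In the formula
\begin{equation}\label{eq:dual}
\wh C_{t,t'}=\frac{\tr(Q_tZZ^\top Q_{t'})\;u^\top Q_tQ_{t'}u}{m^2\tr(Q_tQ_{t'})},
\end{equation}
each factor is a sum over eigenvalues of nonnegative terms whose logarithmic derivatives in $t$ and $t'$ are bounded by $1/t$ and $1/t'$. Replacing $\nu$ by $\wh\nu$ therefore changes the correction terms by $O_L(\tau/m^2)$. Moreover
\[
\nm{\wh b-b_0}=|\wh\nu-\nu|\,\nm{R_{\wh\nu}\wh\beta_\nu}\le4|\wh\nu-\nu|\,\nm{\bar f}=O_L(\sqrt\tau/m),
\]
and $b_0+\Delta^*=O_L(\nm\mu+\sqrt{\tau/m})$. The squared norm on the left of \eqref{eq:almost} thus changes by $O_L(\nm\mu^2/\sqrt m+\tau/m^{3/2})$. This is $O_L(\omega)$ by \eqref{eq:mu}. \qed

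\section{Proof of Theorem~\ref{thm:dist}: the bootstrap distribution}\label{app:dist}

Let $\Delta_0\sim N(0,\Omega/m)$ and $Y:=\nm{\mu+\Delta_0}^2+c_*$, and let $G$ be the distribution function of $Y$. By (T1) and Assumption~\ref{ass:nd}, $c_0\Gamma\preceq\Omega\preceq C\Gamma$. Hence
\begin{equation}\label{eq:var}
\operatorname{Var}Y=\frac{2\nm\Omega^2}{m^2}+\frac{4\mu^\top\Omega\mu}m\ge c\varsigma^2,\qquad
\mathcal M:=\E\nm{\mu+\Delta_0}^2\ge\nm\mu^2+\frac{c_0\tau}m .
\end{equation}

\begin{lemma}[Gaussian comparison]\label{lem:levy}
Suppose that $\gamma\le\gamma_0$, $\sqrt\gamma\le\delta\le1$, $\Lambda\ge\varsigma$ and $\omega\le\delta\Lambda$. Put $h:=\delta^{3/10}\Lambda$. Then, for all $x\in\R$,
\[
G(x-h)-C\delta^{1/10}\le\Pp(T^2\le x)\le G(x+h)+C\delta^{1/10}.
\]
With probability at least $1-C\delta^{1/10}$, the same bounds hold for $\Pp^*(L^*\le x)$ for all $x$.
\end{lemma}

\begin{proof}
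Let $f$ be a smooth function that decreases from one to zero over an interval of length $h$, with $|f^{(j)}|\le Ch^{-j}$ for $j\le3$. It suffices to compare expectations uniformly over such $f$.

Let $x_1,\dots,x_m$ be independent, each distributed as $\psi_1$ or as $N(0,\Omega)$. Then
\[
\nm{\mu+\bar x}^2=\nm\mu^2+\frac{\tr\Omega}m+\Bigl\{\frac2m\sum_i\ip\mu{x_i}+\frac1{m^2}\sum_{i\ne j}\ip{x_i}{x_j}\Bigr\}+O_L(\tau/m^{3/2}).
\]
The expression in braces is affine in each $x_i$, with linear part
\[
\frac2m\Bigl\langle\mu+\frac1m\sum_{j\ne i}x_j,\ x_i\Bigr\rangle=O_L(\varsigma/\sqrt m).
\]
Replace the $\psi_i$ by Gaussian vectors one at a time and expand $f$ to third order, as in Lindeberg's method. With Proposition~\ref{prop:exp} and $m^{-1/2}\le\delta$, this gives
\[
|\E f(T^2)-\E f(Y)|\le C\{\omega/h+\varsigma^3/(h^3\sqrt m)+\exp(-cm)\}\le C\delta^{1/10}.
\]

Given the sketch, $\Delta^\circ\sim N(0,\Omega/m+\Xi)$, where $m\Xi:=m^{-1}\sum_i\psi_i\psi_i^\top-\bar\psi\bar\psi^\top-\Omega$. By (T2), for deterministic $M,M'$,
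\[
\tr\Xi=O_L(\tau/m^{3/2}),\qquad M\Xi M'^\top=O_L(|M|_\Gamma|M'|_\Gamma/m^{3/2}).
\]
For $v\in[0,1]$, let $\Delta_v\sim N(0,V_v)$ with $V_v:=\Omega/m+v\Xi$. Gaussian integration by parts gives
\[
\frac{d}{dv}\E^*f(\nm{\mu+\Delta_v}^2+c_*-v\tr\Xi)=2\,\E^*\bigl[f''(\cdots)\,(\mu+\Delta_v)^\top\Xi(\mu+\Delta_v)\bigr].
\]
The absolute value of the right side is at most $Ch^{-2}$ times
\[
|\mu^\top\Xi\mu|+\nm{\Xi\mu}\max_v(\tr V_v)^{1/2}+\nm\Xi\max_v\nm{V_v}=O_L\{\omega(\varsigma+\omega)\}.
\]
Together with Proposition~\ref{prop:exp}, this shows that
\[
\E\Bigl[\mathbf 1_{\cE}\sup_f|\E^*f(L^*)-\E f(Y)|\Bigr]\le C\Bigl\{\frac\omega h+\frac{\omega(\varsigma+\omega)}{h^2}\Bigr\}\le C\delta^{2/5}.
\]
Markov's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dist}]
Put $\delta:=\delta_\eta\ge\sqrt\gamma$. We may assume $\delta^2\le\gamma_0$, since otherwise the claim is trivial. Let $\Lambda:=2(\varsigma+\eta\tau/m)$. The quantity $\tau/m^{3/2}$ is at most $\sqrt{\rho/m}\,\varsigma$, and for $\eta>0$ it equals $(\eta\sqrt m)^{-1}\eta\tau/m$. Hence $\omega\le\delta\Lambda$, and Lemma~\ref{lem:levy} applies. We claim that
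\begin{equation}\label{eq:anti}
\sup_x\Pp\{|Y-x\exp(-2\eta U)|\le h\}\le C\delta^{1/10}.
\end{equation}
If $\varsigma\ge\eta\tau/m$, then $h\le4\delta^{3/10}\varsigma$. In this case \eqref{eq:anti} follows from (T3) and \eqref{eq:var}, conditionally on $U$.

Otherwise $h\le4\delta^{3/10}\eta\tau/m$. Put $y_0:=8\delta^{1/5}\tau/m\ge2h$. Since $|c_*|\le C\delta\tau/m$, (T3) and \eqref{eq:var} give $\Pp(Y\le y_0)\le C\delta^{1/10}$. Given $Y>y_0$, the event in \eqref{eq:anti} confines $2\eta U$ to an interval of length at most $\log\{(Y+h)/(Y-h)\}\le4h/y_0$. This has probability at most $2h/(\eta y_0)\le\delta^{1/10}$, and \eqref{eq:anti} follows.

Define the continuous distribution function $G_\eta(x):=\Pp\{Y\exp(2\eta U)\le x|x|\}$. Apply Lemma~\ref{lem:levy} at $x|x|\exp(-2\eta U)$, average over $U$, and use \eqref{eq:anti}. With probability at least $1-C\delta^{1/10}$,
\begin{equation}\label{eq:both}
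\sup_x|F_\eta(x)-G_\eta(x)|+\sup_x|\wh F_\eta(x)-G_\eta(x)|\le C\delta^{1/10}.
\end{equation}
The truncation of $L^*$ at zero has no effect for $x\ge0$, and for $x<0$ we have $\wh F_\eta(x)=F_\eta(x)=0$. The triangle inequality proves the theorem.
\end{proof}

\section{Proof of Theorem~\ref{thm:cov}: coverage and size}\label{app:cov}

\paragraph{Part (a).}
Again we may assume that $\delta_\eta$ is small. Put $\widetilde T:=T\exp(\eta U_0)$. Represent the variables $T_b^*\exp(\eta U_b)$ as $\wh F_\eta^{-1}(V_b)$, where $V_1,\dots,V_B$ are i.i.d.\ uniform and independent of the sketch and of $U_0$. The event $T\le\wh\epsilon$ becomes $\widetilde T\le\wh F_\eta^{-1}(V_{(k)})$. Up to a null set, this is the event $\wh F_\eta(\widetilde T-)\le V_{(k)}$.

Let $a:=C\delta_\eta^{1/10}$. By \eqref{eq:both}, we have $|\wh F_\eta(\widetilde T-)-G_\eta(\widetilde T)|\le a$ with probability at least $1-a$. Also by \eqref{eq:both}, the distribution function of $G_\eta(\widetilde T)$ is within $a$ of the uniform one. Since $\widetilde T$ and $V_{(k)}$ are independent, the coverage probability is within $3a$ of $\E V_{(k)}=k/(B+1)$.

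\paragraph{Part (b).}
Smoothing changes $\wh\epsilon$ by a factor tending to one, so we may take $\eta=0$. By \eqref{eq:var}, $\varsigma\le C\mathcal M$ and $\omega+|c_*|\le C\sqrt\gamma\mathcal M$. Lemma~\ref{lem:levy} therefore applies with $\delta=\sqrt\gamma$ and $\Lambda=C\mathcal M$, and then $h=o(\mathcal M)$.

Let $q_0(p)$ be the $p$-quantile of $\nm{\mu+\Delta_0}$. This norm is a $\sqrt{\mathcal M}$-Lipschitz function of a standard normal vector. With $\Phi$ the standard normal distribution function, (T3) and Gaussian isoperimetry give, for $0<p<p'<1$,
\[
q_0(p)\ge cp\sqrt{\mathcal M},\qquad q_0(p')-q_0(p)\le\sqrt{\mathcal M}\{\Phi^{-1}(p')-\Phi^{-1}(p)\}.
\]
By Lemma~\ref{lem:levy}, the $p$-quantile of $T^2$ lies between
\[
q_0(p-C\delta^{1/10})^2+c_*-h\qquad\text{and}\qquad q_0(p+C\delta^{1/10})^2+c_*+h .
\]
The same holds for the conditional quantiles of $L^*$ with probability tending to one. Both quantiles are thus $q_0(p)^2\{1+o(1)\}$, uniformly on compact subsets of $(0,1)$. Since $\wh\epsilon=\wh F_0^{-1}(V_{(k)})$ and $V_{(k)}\to1-\alpha$ in probability, part (b) follows. \qed

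\paragraph{Proof of Remark~\ref{rem:fixed}.}
Since $\tr P_t\le d$, we have $1-\wh\nu/\lambda\le d/m$. Thus $\nm{\wh b}\le2(d/m)\nm{\wh\beta}=O_p(1/m)$. By \eqref{eq:dual} and $m-d\le N_{\lambda,\lambda}\le m$, both $\wh C_{\lambda,\wh\nu}$ and $\wh C_{\wh\nu,\wh\nu}$ equal $\wh C_0\{1+O(1/m)\}$, and $\wh C_0=O_p(1/m)$. Hence $mL^*=m\nm{\Delta^*}^2+o_p(1)$. \citet[Theorem~1 and Appendix~E]{nkk} show that $\sqrt m(\wh\beta-\beta)$ has a nonzero centered Gaussian limit, and that $m^{-1}\sum_i\wh\psi_i\wh\psi_i^\top$ converges in probability to its covariance. By P\'olya's theorem, $F$ and $\wh F_0$ are uniformly within $o_p(1)$ of one continuous distribution function. The proof of part (a) now applies. \qed

\section{Proof of Theorem~\ref{thm:lower}: limits of error estimation}\label{app:lower}

In each part we construct two problems with the same $X$ and $\lambda$ whose compressed data have Kullback--Leibler divergence at most $1/2$. By Pinsker's inequality, every test between them errs with probability at least $1/4$ on one of them. It then suffices to show that the two targets are separated.

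\paragraph{A family of problems.}
Take $\lambda=2$ and $d=d_0+1$ with $d_0<m$. By building $X$ and $y$ from orthogonal vectors, we can arrange that
\[
z_i=(x_i,\sqrt h\,v_i),\qquad u_i=ax_i+bx_i',
\]
where $x_i,x_i'\in\R$ and $v_i\in\R^{d_0}$ are independent standard normal. Then $\beta=(a/3,0)$, $d_\lambda=1/3+d_0h/(h+2)$, and $\Gamma/\sigma^2$ has one eigenvalue $1/9$ and $d_0$ eigenvalues $h/(h+2)^2$.

Let $V$ have rows $v_i^\top$, and let $W$ be a diagonal matrix of weights with at least $d_0$ positive entries. Rescale the last $d_0$ coefficients by $\sqrt h$. Their penalty then vanishes as $h\to\infty$, so the weighted ridge solution converges almost surely to
\begin{equation}\label{eq:limit}
\Bigl(\frac{x^\top\Pi_Wu}{x^\top\Pi_Wx+2m},\,0\Bigr),\qquad \Pi_W:=W-WV(V^\top WV)^{-1}V^\top W .
\end{equation}
For each $m$, choose $h$ so large that $d_\lambda\ge d_0$, $\rho\le2$, $\tau\le\sigma^2$, and the solutions considered below are within $1/m$ of \eqref{eq:limit} with probability tending to one. The matrix $\Pi_I$ is a projection of rank $m-d_0$, independent of $(x,x')$.

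\paragraph{Part (a).}
Take $d_0=\lfloor c_1m\rfloor-1$, $b=1$ and $a=j/\sqrt m$ with $j\in\{0,1\}$. The divergence between the two laws is $\E\nm x^2/(2m)=1/2$. With $p:=1-c_1$, \eqref{eq:limit} shows that $\sqrt m\,T$ converges in law to the absolute value of a variable with distribution
\[
N\Bigl(j\Bigl\{\frac p{p+2}-\frac13\Bigr\},\ \frac p{(p+2)^2}\Bigr).
\]
The mean is zero for $j=0$ and nonzero for $j=1$. The two continuous limiting distribution functions are therefore strictly ordered on $(0,\infty)$. Their Kolmogorov distance is positive, and their $(1-\alpha)$-quantiles are positive and distinct.

\paragraph{Part (b).}
Take $d=\lfloor c_1m\rfloor$, $H=I/d$, $\lambda=1$, $X^\top y=0$ and $\sigma=1$. Then $d_\lambda\le1$, $\rho=d$ and $\beta=0$. For the second problem, multiply $y$, and hence $T$, by $1+1/(2\sqrt m)$. The divergence between the two laws tends to $1/4$.

Since $\varphi=\tau/\sqrt d$, Proposition~\ref{prop:exp} and \eqref{eq:conc} give
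\[
T^2=(\tr\Omega/m+c_*)\{1+O_p(m^{-1/2})\}.
\]
So $\log T$ lies in a deterministic interval of length $O(m^{-1/2})$ with probability at least $1/2$. This interval is covered by a bounded number of half-open intervals of length $\log\{1+1/(2\sqrt m)\}$. One of them has probability bounded away from zero. That probability is a lower bound for the Kolmogorov distance between the two error distributions. \qed

\section{Proof of Proposition~\ref{prop:fail}: the uncorrected bounds}\label{app:fail}

Use the family of Appendix~\ref{app:lower} with $a=1$ and $b=0$. Put $\vartheta:=d_0/m$, and write $\approx$ for equality up to $O_p(\vartheta^3+m^{-1/2})$. We have $Q:=x^\top\Pi_Ix/m\approx1-\vartheta$, so
\begin{equation}\label{eq:true}
T\approx\Bigl|\frac13-\frac Q{Q+2}\Bigr|\approx\frac29\Bigl(\vartheta+\frac{\vartheta^2}3\Bigr).
\end{equation}
An empirical $(1-\alpha)$-quantile covers $T$ only if a fraction at least $\alpha$ of the replicates are at least $T$. By Markov's inequality, it suffices to show that a single replicate is smaller than $T$ with probability tending to one.

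\paragraph{Part (a).}
The conditional second moment of a linearized replicate is $m^{-2}\sum_i\nm{\wh\psi_i}^2$. By Step~7 of Appendix~\ref{app:exp}, this is $O_p(\tau/m)=O_p(1/m)$. If $\sqrt m\,\vartheta\to\infty$, then $\sqrt m\,T\to\infty$ in probability by \eqref{eq:true}.

\paragraph{Part (b).}
Let $W$ hold the multinomial counts. The averages $m^{-1}\sum_iW_i^j$ equal $1$, $2$ and $5$ up to $O_p(m^{-1/2})$ for $j=1,2,3$, and the average is $O_p(1)$ for $j=4$. Put
\[
M_i:=\Bigl(\sum_{j\ne i}W_jv_jv_j^\top\Bigr)^{-1},\qquad \ell_i:=v_i^\top M_iv_i,\qquad \ell:=\tr\{(V^\top WV)^{-1}\}.
\]
With probability tending to one, more than $m/2$ counts are positive. The smallest singular value of a $k\times d_0$ standard Gaussian matrix is below $\sqrt k-\sqrt{d_0}-t$ with probability at most $\exp(-t^2/2)$ \citep[Theorem~II.13]{ds}. Hence all $M_i$ have operator norm at most $C/m$, with probability tending to one.

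On this event, $\ell\le C\vartheta$ and, by the rank-one update, $|\tr M_i-\ell|\le C/m$. Given an $M_i$ with this norm bound, $\ell_i$ has mean $\tr M_i$ and variance $O(1/m)$. Therefore $m^{-1}\sum_iW_i^2|\ell_i-\ell|=O_p(m^{-1/2})$. The weighted leverages $W_i\ell_i/(1+W_i\ell_i)$ sum to $d_0$, so
\[
\vartheta\approx\frac1m\sum_i\frac{W_i\ell}{1+W_i\ell}\approx\ell-2\ell^2,\qquad\text{whence}\qquad \ell\approx\vartheta+2\vartheta^2 .
\]
Since $0\preceq\Pi_W\preceq W$, the variable $Q^*:=x^\top\Pi_Wx/m$ has variance $O_p(1/m)$ given $(V,W)$. Thus
\[
Q^*\approx\frac{\tr\Pi_W}m=\frac1m\sum_i\frac{W_i}{1+W_i\ell_i}\approx1-2\ell+5\ell^2\approx1-2\vartheta+\vartheta^2 .
\]
By \eqref{eq:limit}, the distance of the refit from $\wh\beta$ is
\[
\approx\frac{2|Q-Q^*|}{(Q+2)(Q^*+2)}\approx\frac{2(\vartheta-\vartheta^2)}{(3-\vartheta)(3-2\vartheta)}\approx\frac29\vartheta .
\]
By \eqref{eq:true}, $T$ exceeds this distance by $2\vartheta^2/27+O_p(\vartheta^3+m^{-1/2})$. If $d_0/m^{3/4}\to\infty$, the excess is positive with probability tending to one. \qed

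\end{document}
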